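# Counting Inference Functions of the Jukes–Cantor Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inference function of a hidden Markov model sends each observed sequence to its most probable hidden sequence. Dhanjee and Lin counted these functions for the two-letter Neyman model and found a linear formula. We ask for the count over larger alphabets, including that of DNA. For the homogeneous Jukes–Cantor hidden Markov model with $q\geqslant3$ letters, uniform initial distribution and length $n\geqslant 3$, we give an exact formula for the number $G_q(n)$ of generic inference functions. For fixed $q$ it yields $G_q(n)\sim\kappa_qn^2$ with an explicit constant. In particular, $\kappa_3=\frac{291}{70\pi^2}-\frac{2}{\sqrt3\,\pi}$, and $\kappa_q\to\frac{3}{2\pi^2}$ as $q\to\infty$.

## 1 Labelling Sequences in Biology

Many questions about a DNA sequence amount to labelling its positions. In gene-finding, the labels are exon and intron. In a repetitive region, such as a run of A's interrupted by point mutations, a natural label is the nucleotide being repeated. In both settings the labels tend to persist along the sequence, and we see them only through noisy letters.

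We study the most symmetric model of the second setting. There are hidden variables $X_1,\dots,X_n$ and observed variables $Y_1,\dots,Y_n$, all with values in $\Sigma=\{0,1,\dots,q-1\}$, and $X_1$ is uniform. The transitions $X_i\to X_{i+1}$ and $X_i\to Y_i$ are given by the $q\times q$ matrices

$$S=\begin{pmatrix}s&\tilde s&\cdots&\tilde s\\ \tilde s&s&\cdots&\tilde s\\ \vdots&&\ddots&\vdots\\ \tilde s&\tilde s&\cdots&s\end{pmatrix},\qquad T=\begin{pmatrix}t&\tilde t&\cdots&\tilde t\\ \tilde t&t&\cdots&\tilde t\\ \vdots&&\ddots&\vdots\\ \tilde t&\tilde t&\cdots&t\end{pmatrix}$$

with positive entries. Matrices of this shape were introduced by Jukes and Cantor [1], so we call this the *Jukes–Cantor hidden Markov model*. The case $q=4$ describes DNA, and $q=2$ is the Neyman model.

An *explanation* of an observation $\tau\in\Sigma^n$ is any $\sigma\in\Sigma^n$ that maximizes $\mathrm{Prob}(X=\sigma,Y=\tau)$. Fix a total order on $\Sigma^n$ to break ties.

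**Definition.** *The inference function of a choice of parameters is the map $\Sigma^n\to\Sigma^n$ sending each observation to its first explanation. It is generic if it arises from every point of some nonempty open set of parameters.*

Let $G_q(n)$ be the number of generic inference functions. Dhanjee and Lin [2] determined $G_2(n)$. Our question is: what is $G_q(n)$ when there are more than two letters? We answer it for all $q\geqslant3$ and $n\geqslant3$.

Section 2 recalls earlier work and reduces the problem to counting rays in the plane. Section 3 finds the exact length at which each ray first appears, and deduces the formula and its asymptotics. Section 4 compares the answer with the Neyman case and lists open questions.

## 2 Inference Functions and Polygons

Pachter and Sturmfels [3] asked for accurate bounds on the number of gene-finding functions. The general upper bound is the Few Inference Functions Theorem of Elizalde and Woods [4].

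**Theorem 2.1.** *Fix $d$. A graphical model with $d$ parameters whose coordinate polynomials have degree at most $M$ has $O(M^{d(d-1)})$ inference functions.*

They also show that the order is attained by specially built hidden Markov models with $4d+4$ hidden states, and by a two-parameter model of sequence alignment. These results do not give exact counts. The exact result closest to ours is the following [2, Theorem 3.4].

**Theorem 2.2.** *$G_2(n)=4(n-\lceil n/4\rceil)+2$.*

The Neyman model was also studied by Allahverdyan and Galstyan [5], who located the parameter values at which the decoding of long random sequences changes abruptly. The $q$-letter model appears in the experiments of Šrámek, Brejová and Vinař [6] on the memory needed for decoding. We know of no earlier exact count for $q\geqslant3$.

As in [2], the count is a question about polygons. Let $x$ be the number of indices with $\sigma_i=\sigma_{i+1}$. Let $y$ be the number of *matches*, meaning indices with $\sigma_i=\tau_i$. The explanations of $\tau$ are the maximizers of

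$$\alpha x+\beta y,\qquad \alpha=\log(s/\tilde s),\quad \beta=\log(t/\tilde t).$$

Every $(\alpha,\beta)\in\mathbb R^2$ occurs, whether or not we require $S$ and $T$ to be stochastic. Let $\mathcal P_\tau$ be the convex hull of the points $(x,y)$ as $\sigma$ varies. Call a ray from the origin *critical* if, for $(\alpha,\beta)$ on it, some $\tau\in\Sigma^n$ has two explanations with different points $(x,y)$. The critical rays are the outer edge normals of the polygons $\mathcal P_\tau$.

**Proposition 2.3.** *For $n\geqslant2$, $G_q(n)$ is the number of critical rays.*

*Proof.* The normal fan of the Minkowski sum of the $\mathcal P_\tau$ is the common refinement of their normal fans [7]. Its rays are therefore the critical rays, and they cut the plane into the same number of open sectors. Within a sector, the set of explanations of each $\tau$ is constant. Two sectors select different vertices of the sum, hence of some $\mathcal P_\tau$, so they give different inference functions. Finally, every nonempty open set meets a sector. □

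## 3 Jukes–Cantor Hidden Markov Model

Throughout this section, $q\geqslant3$. We first deal with the rays that do not depend on $n$.

**Lemma 3.1.** *Let $n\geqslant3$. Outside the region $\{\alpha>0,\ \beta\neq0\}$ there are exactly five critical rays, spanned by $(1,0)$, $(-1,0)$, $(0,-1)$, $(-1,1)$ and $(-1,2)$.*

*Proof.* Take $\tau=0^n$. The pair $0^n,1^n$ shows that $(1,0)$ is critical. The pair $0101\ldots,\ 1212\ldots$ does so for $(-1,0)$, and the pair $1^n,\ 1212\ldots$ for $(0,-1)$. On the ray $(0,1)$, the only explanation of any $\tau$ is $\tau$ itself. If $\alpha,\beta<0$, we can choose each $\sigma_i$ different from $\tau_i$ and $\sigma_{i-1}$, so $(0,0)$ is the only optimal point.

Now let $\alpha<0<\beta$ and $\theta=|\alpha|/\beta$. We minimize the number of mismatches plus $\theta x$. If $\sigma$ differs from $\tau$ on a set $U$, then every pair of equal neighbours in $\tau$ that avoids $U$ survives in $\sigma$. Conversely, for any $U$ we can choose its letters one at a time to differ from both neighbours, and then no other equal pairs remain. Hence a maximal run of length $r+1$ in $\tau$ contributes

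$$\lfloor r/2\rfloor\min(1,2\theta)+(r\bmod 2)\min(1,\theta)$$

to the minimum. The only possible corners are $\theta=\frac12$ and $\theta=1$. They occur for runs of length three and two, respectively. □

For the remaining rays we need some notation. The place between two adjacent positions is a *junction*. A hidden sequence *switches* at a junction if its letters on the two sides differ, and $\mathrm{sw}(\sigma)$ is the number of its switches. Its *segments* are its maximal constant runs. Put $\lambda=\alpha/|\beta|>0$. The explanations maximize the *score*

$$y-\lambda\,\mathrm{sw}(\sigma)\quad\text{if }\beta>0,\qquad\qquad -y-\lambda\,\mathrm{sw}(\sigma)\quad\text{if }\beta<0.$$

We call these the *copying* case and the *avoiding* case. For two letters they are exchanged by complementing $\tau$, but for $q\geqslant 3$ they are different problems. In either case, we say that $\lambda$ is *critical for $\tau$* if two explanations of $\tau$ have different numbers of switches.

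**Lemma 3.2.** *Let $\lambda$ be critical for $\tau$, in either case. Then $\lambda$ is rational, say $\lambda=u/v$ in lowest terms, and there are explanations $\sigma,\sigma'$ such that:*

*i. $\Delta=\mathrm{sw}(\sigma')-\mathrm{sw}(\sigma)$ is a positive multiple of $v$.*

*ii. The positions where $\sigma$ and $\sigma'$ differ form an interval $I$, and they never both switch at a junction inside $I$.*

*iii. $v\leqslant u+1$.*

*Proof.* Among pairs of explanations with different numbers of switches, choose $\sigma,\sigma'$ at least Hamming distance, named so that $\Delta>0$.

i. The scores are equal, so $\lambda\Delta$ is an integer.

ii. Suppose that $\sigma_i=\sigma'_i$, or that both sequences switch between $i$ and $i+1$. Exchange their tails after position $i$. This preserves the total number of matches and does not increase the total number of switches, so both new sequences are explanations.

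If $\sigma$ and $\sigma'$ differed on both sides of this junction, a new sequence would be strictly closer to each of them. It differs from at least one of them in its number of switches, which contradicts minimality.

iii. We may assume $\lambda<1$. Read from left to right, recording the score of $\sigma'$ so far minus that of $\sigma$. This is a walk from $0$ to $0$, with steps $0,\pm1$ at positions and $0,\pm\lambda$ at junctions.

After each position the walk lies in $[-\lambda,\lambda]$, for otherwise one sequence could be improved by giving it the prefix of the other. For the same reason, the walk is nonnegative just before $\sigma'$ switches and nonpositive just before $\sigma$ switches. So it never leaves $[-\lambda,\lambda]$.

Join two points of this interval if their distance is $\lambda$ or $1$. The point $0$ has two $\lambda$-edges and no $1$-edge. Every other point has one $\lambda$-edge and at most one $1$-edge. Our closed walk has a nonzero net number of $\lambda$-steps, so the component of $0$ is not a tree. It is therefore a cycle, which runs

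$$0,\ -\lambda,\ 1-\lambda,\ (1-\lambda)-\lambda,\ 2(1-\lambda),\ \dots$$

and returns to $0$ along a $\lambda$-edge. Thus $i(1-\lambda)=\lambda$ for some $i\geqslant1$, that is, $\lambda=i/(i+1)$. □

Call $(u,v)$ *admissible* if $u,v$ are coprime positive integers with $v\leqslant u+1$. The main task is to find the lengths at which each admissible pair occurs. Fix one, and write

$$\lambda=u/v,\qquad k=\lceil\lambda\rceil,\qquad c(r)=\lceil r\lambda\rceil .$$

For the copying case, define

$$D=\max\{0,\ c(q-1)-(q-2)k\},\qquad P(m)=mk+D\left\lfloor\frac{\max(m-2,0)}{q-2}\right\rfloor,$$

$$N^+(u,v)=\min_{e\in\{1,2\}}\Big(ek+2\max\{u,\,P(v+1-e)\}-u\Big).\tag{1}$$

Note that $0\leqslant D\leqslant k$. For the avoiding case, let $\gamma(r)=v\,c(r)$, except that $\gamma(2)=v\,c(2)-1$ when $c(2)=2k$. Define

$$N^-(u,v)=\begin{cases}qv-1&\text{if }v=u+1,\\[4pt] u+q-2+\displaystyle\max_{v(k-1)\leqslant w<u}\ \min_{2\leqslant r\leqslant v+1}\big(\gamma(r)+(q-1-r)w\big)&\text{if }v\leqslant u,\end{cases}\tag{2}$$

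where $w$ and $r$ are integers.

To check constructions we use the Viterbi recursion [8]. For each letter $a$, let $Z(a)$ be the best score on the part of $\tau$ read so far, with a further charge of $\lambda$ for not ending in $a$. Initially $Z=0$. Reading $a$ adds $\pm1$ to $Z(a)$, according to the case. Then every coordinate below $\max Z-\lambda$ is *raised* to that level. The optimal score is the final value of $\max Z$.

**Lemma 3.3.** *Let $(u,v)$ be admissible. In the copying case:*

*i. If $\lambda$ is critical for some $\tau\in\Sigma^n$, then $n\geqslant N^+(u,v)$.*

*ii. If $n\geqslant N^+(u,v)$, then $\lambda$ is critical for some $\tau\in\Sigma^n$.*

*Proof.* i. Take $\sigma,\sigma',I,\Delta$ from Lemma 3.2. We make two observations about $\sigma'$.

(a) Each segment contains at least $k$ matches. Indeed, overwriting it with the letter of a neighbouring segment saves a switch.

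(b) If two segments $r$ apart have the same letter, the $r-1$ segments between them contain at least $c(r)$ matches. Indeed, overwriting them with that letter saves $r$ switches.

Let $m$ be the number of segments of $\sigma'$ contained in $I$, and $j$ the number of switches of $\sigma$ inside $I$. Among the at most two junctions at the ends of $I$, suppose that $\sigma'$ switches at $e$ and does not switch at $e'$. At the latter, $\sigma$ must switch. At most $m+e'$ segments of $\sigma'$ meet $I$, so $\Delta\leqslant(m+e'-1)+e-(j+e')$. That is,

$$m-j\geqslant\Delta+1-e.\tag{3}$$

Let $y_I$ and $y'_I$ be the numbers of matches of $\sigma$ and $\sigma'$ in $I$. We claim that

$$y'_I\geqslant P(m-j).\tag{4}$$

Put $\nu=\lfloor\max(m-2,0)/(q-2)\rfloor$. Among our $m$ segments, excluding the first and last, choose $\nu$ disjoint groups of $q-2$ consecutive segments.

Consider a group in whose segments $\sigma$ does not switch. By Lemma 3.2.ii, $\sigma$ is constant on the group and on one more position at each side. Its letter therefore differs from the letters of the group and of the two neighbouring segments. So two of these $q$ segments have the same letter, and they are $r$ apart for some $2\leqslant r\leqslant q-1$. By (a) and (b), the group contains at least $c(r)+(q-1-r)k\geqslant c(q-1)$ matches. Using (a) again, it contains at least $(q-2)k+D$.

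This applies to all but at most $j$ groups. Since $D\leqslant k$,

$$y'_I\geqslant mk+(\nu-j)D\geqslant(m-j)k+\nu D\geqslant P(m-j),$$

which proves (4).

No position of $I$ is a match for both sequences, so $|I|\geqslant y_I+y'_I$. Also $y'_I-y_I=\lambda\Delta$, and at least $e$ segments of $\sigma'$ lie outside $I$. Using (a), (3) and (4),

$$n\geqslant ek+2y_I'-\lambda\Delta\geqslant ek+2\max\{\lambda\Delta,\ P(\Delta+1-e)\}-\lambda\Delta .$$

The increments of $P$ are at least $k\geqslant\lambda$. Hence the right side is nondecreasing in $\Delta$, and we may replace $\Delta$ by $v$. The resulting value for $e=0$ exceeds that for $e=1$, so $n\geqslant N^+(u,v)$.

ii. Let $e$ attain the minimum in (1), and put $m=v+1-e$. Comparing the two terms shows that $e=1$ if $v=1$, and that $e=2$ if $\lambda<1$. In particular, $m\geqslant1$.

For $1\leqslant i\leqslant m$, let $p_i=k+D$ if $1<i<m$ and $i\equiv1\pmod{q-2}$, and let $p_i=k$ otherwise. These sum to $P(m)$. If $P(m)<u$, increase $p_1$ until the sum is $u$. Any $q-2$ consecutive terms of $p_2,\dots,p_{m-1}$ sum to at least $(q-1)\lambda$. Define

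$$U_i=\max\Big\{c(i),\ u-\sum_{l>i}p_l\Big\}\quad(0\leqslant i\leqslant m),\qquad d_i=U_i-U_{i-1}.$$

Then $U_0=0$, $U_m=u$, and

$$i\lambda\leqslant U_i\leqslant(i+1)\lambda,\qquad 1\leqslant d_i\leqslant p_i.\tag{5}$$

For the upper bound on $U_i$, note that $c(i)\leqslant i\lambda+(v-1)/v\leqslant(i+1)\lambda$ by admissibility, and that $u-\sum_{l>i}p_l\leqslant(v-m+i)\lambda$. For the bounds on $d_i$, both sequences inside the maximum have $i$-th increment in $[1,p_i]$. When $\lambda<1$, this uses $c(i)=i$ for $i\leqslant m=v-1$.

Let $a_1,a_2,\dots$ run cyclically through $1,\dots,q-1$. For $L\geqslant k$, put

$$\tau=0^L\,B_1B_2\cdots B_m\,0^{(e-1)k},\qquad B_i=a_i^{\,d_i}(0\,a_i)^{p_i-d_i}.$$

The length of $\tau$ is $N^+(u,v)+L-k$. Let $\sigma'$ equal $a_i$ on $B_i$ and $0$ elsewhere. It has $v$ switches and $\sum d_i=u$ more matches than $0^n$, so the two have the same score. It remains to show that $0^n$ is an explanation.

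Put $F_i=L+\sum_{l\leqslant i}(p_l-\lambda)$, a nondecreasing sequence. The number of zeros up to the end of $B_i$ is $z_i=F_i-(U_i-i\lambda)$, which lies in $[F_i-\lambda,F_i]$. With $a_0=0$ and $B_0=0^L$, we claim that after reading $B_i$,

$$Z(0)=z_i,\qquad Z(a_i)=F_i,\qquad Z(a)=\max\{F_i-\lambda,\ F_l\}\ \text{ for every other }a.$$

Here $l\leqslant i$ is the last index with $a_l=a$, and $F_l$ is omitted if there is none.

This is clear for $i=0$. Assume it for $i-1$. If $a_i$ has occurred before, its last index is $i-q+1$, and

$$F_{i-1}-F_{i-q+1}\geqslant(q-1)\lambda-(q-2)\lambda=\lambda.$$

So in any case $Z(a_i)=F_{i-1}-\lambda$ when $B_i$ begins. While $B_i$ is read, the difference $Z(a_i)-Z(0)$ climbs from $U_{i-1}-i\lambda$ to $U_i-i\lambda$. It then alternates between that value and the one below it by $1$. By (5), it stays in $[-\lambda,\lambda]$. Both coordinates also stay at least $F_{i-1}-\lambda$, while all the others began at most $F_{i-1}$. Hence neither of the two is ever raised. They end at $F_i$ and $z_i$, and the claim follows.

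Finally, $z_m=F_m-(e-1)\lambda$. After the last $(e-1)k$ zeros, $Z(0)$ is the largest coordinate and equals the number of zeros in $\tau$. Thus $0^n$ is an explanation. □

The avoiding case leads to a scheduling problem. The *gaps* of a set $R\subseteq\{1,\dots,v-1\}$ are the differences between consecutive elements of $R\cup\{0,v\}$. The *cost* of $R$ is the sum of $c(r)$ over its gaps $r$, so the empty set costs $u$. Since

$$c(r+r')\leqslant c(r)+c(r')\leqslant c(r+r')+1,\tag{6}$$

deleting elements never increases the cost. For $b\geqslant2$, a *$b$-schedule* is a partition of $\{1,\dots,v-1\}$ into $b$ possibly empty sets, called *tracks*, none of which contains two consecutive integers. Let $J_b$ be the least total cost of a $b$-schedule.

**Lemma 3.4.** *Let $(u,v)$ be admissible. In the avoiding case, $\lambda$ is critical for some $\tau\in\Sigma^n$ if and only if:*

*i. $n\geqslant qv-1$, when $\lambda<1$.*

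*ii. $n\geqslant u+J_{q-1}$, when $\lambda\geqslant1$.*

*Proof.* Here we minimize the *penalty* $y+\lambda\,\mathrm{sw}(\sigma)$. Given two explanations, append to $\tau$ a letter different from both of their last letters, and extend each by repeating its last letter. Their penalties are unchanged and no penalty decreases. So if $\lambda$ is critical at one length, it is critical at all greater lengths.

i. We have $u=v-1$. If $\lambda$ is critical for $\tau$, then by Lemma 3.2.i the least penalty is at least $\lambda v=u$. Considering constant sequences, every letter occurs in $\tau$ at least $u$ times.

Suppose that two letters $a,a'$ occur exactly $u$ times, with $a'$ appearing first. The sequence equal to $a$ through the first $a'$, and to $a'$ afterwards, has penalty $\lambda+u-1<u$. This is impossible, so $n\geqslant u+(q-1)(u+1)=qv-1$.

Conversely, let $\tau=C_1\,0\,C_2\,0\cdots0\,C_v$. Here $C_i$ lists $1,2,\dots,q-1$ in order for odd $i$, and with $1$ and $2$ exchanged for even $i$. The sequence $0^n$ has penalty $u$. So does the sequence that starts at $2$ and alternates between $2$ and $1$, switching just after the first letter of each $C_i$, since it has $v$ switches and no matches.

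To see that $u$ is optimal, call each match or switch an *event*. A sequence with at least $v$ events has penalty at least $u$, so consider one with at most $v-1$. For any $l$, the $v-1$ disjoint stretches $C_i0$ $(i<l)$ and $0C_i$ $(i>l)$ each contain all $q$ letters. Each therefore contains an event, which leaves no switch inside $C_l$ or at its ends. As $l$ is arbitrary, the sequence is constant, and its penalty is at least $u$.

ii. Suppose that $\lambda$ is critical for $\tau$, and take $\sigma,\sigma',I$ from Lemma 3.2. Number the segments of $\sigma'$ from $0$ to $W=\mathrm{sw}(\sigma')$. Let $R_a$ be the set of indices of segments with letter $a$.

Let $i<i'$ be consecutive elements of $R_a\cup\{0,W\}$. Overwriting with $a$ those of the segments $i,\dots,i'$ that have other letters saves $i'-i$ switches. These segments must therefore contain at least $c(i'-i)$ positions where $\tau$ has the letter $a$. Thus $n$ is at least the sum of $c(i'-i)$ over all letters and all such pairs.

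At least $v$ switches of $\sigma'$ lie inside $I$ or at its ends. Choose $v$ consecutive ones, and renumber the segments between them $1,\dots,v-1$. These segments lie in $I$, and their letters define a $q$-schedule, of cost $K$ say. By (6), and because $c(r+1)\geqslant c(r)+1$,

$$n\geqslant K+q(W-v)\geqslant K+q\,\mathrm{sw}(\sigma).$$

Now scan these segments from left to right. By Lemma 3.2.ii, any switch of $\sigma$ that we meet, say from $a$ to $a'$, lies inside a segment $i$ whose letter is neither $a$ nor $a'$. Interchange the names $a$ and $a'$ in both sequences from that point on. This exchanges the tails of two tracks, neither of which contains $i$, so we still have a schedule. Two gaps are replaced by two with the same sum, so by (6) the cost changes by at most $1$.

At the end, $\sigma$ is constant on these segments and still differs from $\sigma'$ throughout them. One track is then empty. Hence $K+\mathrm{sw}(\sigma)\geqslant u+J_{q-1}$, and so $n\geqslant u+J_{q-1}$.

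Conversely, take an optimal $(q-1)$-schedule with tracks $R_1,\dots,R_{q-1}$, and put $R_0=\emptyset$. For $0<i<v$, let $a_i$ be the label of the track containing $i$. Let $a_0=0$, and let $a_v$ be any letter other than $a_{v-1}$. We follow the Viterbi recursion through $H=-Z$. Reading $a$ adds $1$ to $H(a)$, and the result is then capped at $\min H+\lambda$.

We write $\tau$ in stages $i=0,\dots,v$. Stage $i$ begins with $H(a_i)=i\lambda$ and has two steps.

(a) While $\min H<i\lambda$, write a letter whose coordinate is least. Since $\lambda\geqslant1$, the cap has no effect. This step ends with $\min H=H(a_i)=i\lambda$.

(b) If $i<v$, write $a_{i+1}$ until $H(a_{i+1})=(i+1)\lambda$. The cap affects only the last of these letters.

Let $i<i'$ be consecutive elements of $R_a\cup\{0,v\}$. At the start of stage $i$ we have $H(a)=i\lambda$. From then until stage $i'$ begins, or until the end if $i'=v$, the letter $a$ is written only while $H(a)<i'\lambda$. Each occurrence but possibly the last adds exactly $1$, so there are at most $c(i'-i)$ of them. Thus $\tau$ has length at most $u+J_{q-1}$ and contains at most $u$ zeros.

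The least penalty is the final value $\min H=v\lambda=u$, so the constant sequence $0\cdots0$ is an explanation. The sequence equal to $a_i$ during stage $i$ has no matches and at most $v$ switches. It is therefore also an explanation, with exactly $v$ switches. □

We now solve the scheduling problem.

**Lemma 3.5.** *Let $w_0=v(k-1)$ and $M(w)=\min_{r\geqslant2}(\gamma(r)-rw)$ for $w<u$. For all $b\geqslant2$:*

*i. $J_b\leqslant\gamma(b)+b-1$.*

*ii. $J_b\geqslant b(w+1)+M(w)-1$ for every integer $w\in[w_0,u)$.*

*iii. $J_b=b-1+\displaystyle\max_{w_0\leqslant w<u}\ \min_{2\leqslant r\leqslant v+1}\big(\gamma(r)+(b-r)w\big)$.*

*Proof.* Increasing $r$ by $v$ increases $\gamma(r)-rw$. So the minimum defining $M(w)$ is attained with $r\leqslant v+1$.

i. Use the residue classes modulo $b$ as tracks. If $b\leqslant v$, there are $v-b+1$ gaps equal to $b$. The others can be paired as $i$ and $b-i$, for $1\leqslant i<b$. By (6), the cost is at most $v\,c(b)+b-1$. It is one less when $b=2$ and $c(2)=2k$. If $b>v$, each track has at most one element, and the cost is at most $bu+v-1\leqslant v\,c(b)+b-2$.

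ii. If $v=1$, then $w=u-1$ and $M(w)=1$, and both sides equal $bu$. So let $v\geqslant2$. Put $\mu=k-\lambda\in(0,1)$ and $h=vk-w$, so that $1\leqslant h\leqslant v$. Let $\ell\geqslant1$ be the largest integer with $\ell\mu<1$. Fix a $b$-schedule.

*Case 1: $h\ell\leqslant v$.* The vectors $E=(\ell,\ell k-1)$ and $E'=(\ell+1,(\ell+1)k-1)$ satisfy

$$\det(E,E')=1,\qquad \mathrm{slope}(E)\leqslant w/v<\lambda\leqslant\mathrm{slope}(E').$$

If $E+E'$ has slope at most $w/v$, use it to replace $E$. If it has slope at least $\lambda$, use it to replace $E'$. Both operations preserve the displayed conditions. Repeating them forever would make the two slopes converge to each other, so eventually

$$w/v<\mathrm{slope}(E+E')<\lambda .$$

At that point $(v,w)$ is a sum of $m$ vectors, each equal to $E$ or $E+E'$. Write $E'=(r,z)$, where $r\geqslant2$ and $z\geqslant c(r)$. Taking determinants with $E'$ gives $m=vz-rw\geqslant M(w)$.

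We thus have a lattice path from $(0,0)$ to $(v,w)$ with $m$ steps, all of slope less than $\lambda$. Any two of its vertices $(x,y)$ and $(x',y')$ with $x<x'$ satisfy $c(x'-x)\geqslant y'-y+1$. Delete from the tracks everything except the first coordinates of the $m-1$ interior vertices. A track that retains $j$ elements costs at least $w+j+1$. The total cost is therefore at least $b(w+1)+m-1$.

*Case 2: $h\ell>v$.* Now $\ell\geqslant2$, so $c(2)=2k$ and $c(\ell+1)=(\ell+1)k-1$. Put $\delta=\min\{h-1,\ h\ell-v\}$. Since $h\leqslant v\leqslant h\ell-\delta$, we can choose integers

$$0=x_0<x_1<\dots<x_h=v$$

whose first $\delta$ differences are at most $\ell-1$ and whose other differences are at most $\ell$. Let *level $i$* consist of $x_i$, together with $x_i+1$ if $1\leqslant i\leqslant\delta$. If $x$ is in level $i$ and $x'$ is in level $i'>i$, then $0\leqslant x'-x\leqslant\ell(i'-i)$. Hence

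$$c(x'-x)=k(x'-x)-\lfloor\mu(x'-x)\rfloor\geqslant k(x'-x)-(i'-i)+1 .$$

Levels $1,\dots,h-1$ have $h-1+\delta$ points in all, counting a point once for each level containing it. Assign each to the track that contains it. If $x_i+1=v$, assign that point to any track other than the one containing $x_i$. No track receives two points from one level, since tracks contain no consecutive integers.

By (6) and the last display, a track that receives $j$ points costs at least $kv-h+j+1=w+j+1$. The total cost is therefore at least $b(w+1)+h+\delta-1$. Finally,

$$h+\delta=\min\{\gamma(2)-2w,\ \ \gamma(\ell+1)-(\ell+1)w\}\geqslant M(w).$$

iii. Form a network on $0,\dots,v$ with an arc $i\to i'$ of cost $c(i'-i)$ whenever $i<i'$ and either $i'-i\geqslant2$, $i=0$ or $i'=v$. The $b$-schedules correspond to integer flows of value $b$ from $0$ to $v$ that pass exactly one unit through each other node. By integrality of network flows [9], $J_b$ is the value of a linear program whose right-hand side is affine in $b$. So $J_b$ is convex in $b$.

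Parts (i) and (ii) show that, for each integer $w\in[w_0,u)$,

$$\min_{b'\geqslant2}\big(J_{b'}-b'(w+1)\big)=M(w)-1.\tag{7}$$

For $w=w_0$, the quantity $\gamma(r)-rw$ is nondecreasing in $r$, so the minimum in (7) is attained at $b'=2$. Thus $J_3-J_2\geqslant w_0+1$. Adding an empty track gives $J_{b+1}-J_b\leqslant u$. By convexity, $w=J_{b+1}-J_b-1$ lies in $[w_0,u)$, and for this $w$ the minimum in (7) is attained at $b'=b$. Hence equality holds in (ii) for this $w$, which proves (iii). □

The count now follows.

**Theorem 3.6.** *For all $q\geqslant3$ and $n\geqslant3$,*

$$G_q(n)=5+\#\{(u,v):N^+(u,v)\leqslant n\}+\#\{(u,v):N^-(u,v)\leqslant n\},$$

*where $(u,v)$ ranges over coprime positive integers with $v\leqslant u+1$, and $N^\pm$ are given by (1) and (2).*

*Proof.* By Proposition 2.3, we count critical rays. Lemma 3.1 accounts for five. By Lemma 3.2, every other one is spanned by $(u,v)$ or $(u,-v)$ with $(u,v)$ admissible. By Lemma 3.3, the ray $(u,v)$ is critical exactly when $n\geqslant N^+(u,v)$. By Lemmas 3.4 and 3.5, the ray $(u,-v)$ is critical exactly when $n\geqslant N^-(u,v)$. □

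For real $\lambda\geqslant1$, define

$$\rho_+(\lambda)=2\max\Big\{\lceil\lambda\rceil,\ \frac{\lceil(q-1)\lambda\rceil}{q-2}\Big\}-\lambda,$$

$$\rho_-(\lambda)=\lambda+\sup_{\lceil\lambda\rceil-1\leqslant\omega<\lambda}\ \inf_{r\geqslant2}\big(\lceil r\lambda\rceil+(q-1-r)\omega\big).$$

**Corollary 3.7.** *Fix $q\geqslant3$. As $n\to\infty$, we have $G_q(n)\sim\kappa_qn^2$, where*

$$\kappa_q=\frac3{\pi^2}\int_1^\infty\Big(\frac1{\rho_+(\lambda)^2}+\frac1{\rho_-(\lambda)^2}\Big)\,d\lambda .$$

*Moreover:*

*i. $\kappa_3=\dfrac{291}{70\pi^2}-\dfrac2{\sqrt3\,\pi}\approx0.0537$.*

*ii. For $q=4$, the number of generic inference functions with $s>\tilde s$ and $t>\tilde t$ is asymptotic to $\dfrac9{\pi^2}\Big(\dfrac{319}{420}-\ln2\Big)n^2\approx0.0605\,n^2$.*

*iii. $\kappa_q\to\dfrac3{2\pi^2}$ as $q\to\infty$.*

*Proof.* Fix $\Lambda>1$. Since $N^\pm(u,v)\geqslant u$, each count in Theorem 3.6 includes at most $n$ pairs with $\lambda<1$, and at most $n^2/\Lambda$ with $\lambda>\Lambda$. For $1\leqslant\lambda\leqslant\Lambda$ we have

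$$N^\pm(u,v)=v\rho_\pm(\lambda)+O_{q,\Lambda}(1).$$

For $N^+$, this is immediate from (1). For $N^-$, note that rounding $\omega$ down to a multiple of $1/v$ lowers the infimum by at most $(q-3)/v$.

On each interval $(k-1,k]$, the functions $\rho_++\lambda$ and $\rho_--\lambda$ are bounded and monotone. Also $\rho_+\geqslant\lambda$ and $\rho_-\geqslant q\lambda$. Hence the region

$$\{(u,v)\in\mathbb R_{>0}^2:\ 1\leqslant u/v\leqslant\Lambda,\ \ v\rho_\pm(u/v)\leqslant1\}$$

is Jordan measurable, with area $\frac12\int_1^\Lambda\rho_\pm^{-2}$. Coprime pairs have density $6/\pi^2$ in the dilates of such a region. Letting $n\to\infty$ and then $\Lambda\to\infty$ gives the formula.

i. For $q=3$ and $K=\lceil2\lambda\rceil$, we have $\rho_+=2K-\lambda$ and $\rho_-=K+\lambda$. The integral is

$$2\sum_{K\geqslant3}\Big(\frac1{3K-1}-\frac1{3K+1}\Big)=2\Big(\frac{97}{140}-\frac\pi{3\sqrt3}\Big).$$

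ii. The rays counted by $N^+$ cut the quadrant $\alpha,\beta>0$ into one more sector than there are rays. For $q=4$ and $\lambda>1$, we have $\rho_+=\lceil3\lambda\rceil-\lambda$. Thus

$$\int_1^\infty\rho_+^{-2}=3\sum_{K\geqslant4}\Big(\frac1{2K}-\frac1{2K+1}\Big)=3\Big(\frac{319}{420}-\ln 2\Big).$$

iii. The integral of $\rho_-^{-2}$ is at most $q^{-2}$. By dominated convergence, the integral of $\rho_+^{-2}$ tends to

$$\int_1^\infty\frac{d\lambda}{(2\lceil\lambda\rceil-\lambda)^2}=\sum_{k\geqslant2}\Big(\frac1k-\frac1{k+1}\Big)=\frac12.\qquad\square$$

## 4 Discussion and Conclusion

Dhanjee and Lin traced the linear growth of $G_2(n)$ to one fact: adjacent vertices of $\mathcal P_\tau$ are linked by changing a single block of the hidden sequence. Lemma 3.2.ii shows that such a single block can still be found for every $q$. With two letters, changing a block means complementing it, which alters at most two switches. With three or more, one explanation can switch many times inside the block while the other stays constant.

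For example, at $\lambda=7/4$ the observation $\mathtt{AACCCGGTTAA}$ has two explanations whose numbers of switches differ by four: itself and $\mathtt{AAAAAAAAAAA}$. Since $N^+(7,4)=11$ for $q=4$, no shorter DNA sequence has a critical value there.

The table lists the values given by Theorems 2.2 and 3.6.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $G_2(n)$ | 10 | 14 | 14 | 18 | 22 | 26 | 26 | 30 | 34 | 38 |
| $G_3(n)$ | 8 | 10 | 11 | 13 | 15 | 18 | 20 | 24 | 25 | 27 |
| $G_4(n)$ | 7 | 10 | 11 | 12 | 14 | 18 | 20 | 22 | 25 | 28 |

At these lengths the Neyman model has the most inference functions, so small computations give little sign of the quadratic growth. The form of the answer also changes. The function $G_2$ is a quasi-polynomial. The function $G_3$ cannot agree with a quasi-polynomial for all large $n$, because $\kappa_3$ is transcendental.

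Several questions remain. We have not estimated the error term in Corollary 3.7, and for $q\geqslant4$ we know $\kappa_q$ only as an integral. The Kimura models, which distinguish two or three kinds of substitution, are natural next cases for an exact count. The problem raised in [2] of an exact count for the general binary hidden Markov model is not settled here.

## 5 Acknowledgements

The reduction to polygons and the exchange argument in Lemma 3.2.ii are adapted from Dhanjee and Lin [2], who build on [4] and [7]. Case 1 of Lemma 3.5 uses the classical Stern–Brocot construction. Lattice paths of this kind are used to study monotone subsequences of the multiples of a number modulo one by Boyd and Steele [10] and by Liechty and Petersen [11].
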